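# Structural Decompositions for Global Constraints with Low-Rank Intersections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural restrictions that make constraint satisfaction problems (CSPs) tractable usually depend on the constraints being given as tables. Thorstensen showed that they carry over to global constraints that allow partial assignment checking, provided that there are only polynomially many partial solutions on the variables each constraint shares with the others.

We show that the number of partial solutions can be replaced by the rank of a matrix whose nonzero rows they index. The matrix is defined by a polynomial-time procedure, supplied with each constraint, that compares two partial assignments. When the relevant ranks are polynomial, the instance reduces in polynomial time to an instance with tables and the same hypergraph. The trivial comparison gives Thorstensen's theorem. Other comparisons cover instances whose solutions take exponentially many values on the shared variables.

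We extend the reduction to costs, given comparisons and checks that take costs into account. We also count solutions in polynomial time at bounded fractional hypertree width, when the comparison counts common completions and the rank bound holds on all subsets of each constraint's shared variables.

## 1 Introduction

Constraint models of scheduling and configuration problems rely on global constraints, whose satisfying assignments are recognised by an algorithm and are often too numerous to list. The theory of structural tractability, on the other hand, is mainly about tables. For tables, bounded fractional hypertree width gives polynomial time [4,5], and bounded submodular width gives fixed-parameter tractability [6]. For global constraints these widths are not enough, since adding one vacuous constraint on all the variables brings them down to one.

Thorstensen [1] found a condition under which every such result does carry over. Suppose that each constraint can tell whether a partial assignment extends to a satisfying one. Suppose also that the instance has *sparse intersections*, meaning few partial solutions on every subset of the variables that a constraint shares with the others. Then the constraints can be replaced by small tables without changing the hypergraph. Later data-dependent measures, such as joinwidth [7] and instance-weighted fractional hypertree width [8], also bound numbers of tuples.

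Other work allows exponentially many tuples, but asks more of the structure. Cohen, Jeavons, Thorstensen and Živný [2] identify interchangeable assignments, and require bounded treewidth after merging variables that occur in the same constraints. Chen and Grohe [3], and de Colnet, Szeider and Zhang [12], treat succinct representations at bounded incidence treewidth.

In this paper we keep the conclusion of [1], for every hypergraph, while allowing exponentially many partial solutions. We let each constraint compare two partial assignments, and multiply the answers to obtain a matrix. Sparse intersections bound the number of nonzero rows of this matrix. We prove that a bound on its *rank* suffices (Theorem 3). Moreover, the bound is needed only along one given list of variables for each constraint.

Discarding linearly dependent partial solutions is the idea behind representative sets and rank-based dynamic programming [9,10,18], and ranks are also used in knowledge compilation [11]. Dynamic programming of this kind follows a fixed decomposition. Our reduction has none to follow, and must make compatible choices on scopes that overlap arbitrarily. It does so by choosing all bases greedily in one lexicographic order. Using a common order to reconcile pruning rules is familiar from symmetry and dominance breaking [13,14]. To our knowledge, the resulting reduction is new.

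Furthermore, we give comparisons for several standard constraints, and show that black-box partial assignment checking cannot exploit low rank. For the comparison that counts common completions, and with the rank bound on all subsets, we count solutions at bounded fractional hypertree width (Theorem 4).

Finally, we treat constraints with costs, assuming weighted versions of checking and comparison (Theorem 5). This includes soft constraints that forbid no assignment at all.

## 2 Preliminaries

We recall the setting of [1] and the structural results that we use.

### 2.1 Global Constraints

Each variable $v$ has a finite nonempty domain $D(v)$. We write $\theta|_X$ for the restriction of an assignment to $X$, $\theta\oplus\beta$ for the union of assignments of disjoint sets, and $\bot$ for the empty assignment.

A *global constraint* $c$ has a nonempty scope $\mathcal V(c)$ and a description, from which a polynomial-time algorithm decides whether an assignment of $\mathcal V(c)$ satisfies $c$. We abbreviate the restriction of $\theta$ to its variables in $\mathcal V(c)$ by $\theta|_c$. A *table* is a constraint described by the list of its satisfying assignments. A *catalogue* is a set of constraints.

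A *CSP instance* $P=\langle V,C\rangle$ is a finite set $C$ of constraints whose scopes have union $V$. Its size $|P|$ is the total size of the variables, domains and descriptions, and $\mathrm{sol}(P)$ is its set of solutions. It is *classic* if all its constraints are tables.

For $X\subseteq V$, the instance $\mathrm{pj}_X(P)$ consists of the projections onto $X$ of the constraints that meet $X$. Thus an assignment $\theta$ of $X$ solves $\mathrm{pj}_X(P)$ when $\theta|_c$ extends to a satisfying assignment of $c$ for each such $c$.

**Definition 1 (Partial assignment checking [1]).** A catalogue *allows partial assignment checking* if one can decide in polynomial time whether an assignment of a subset of $\mathcal V(c)$ extends to a satisfying assignment of $c$.

**Definition 2 (Sparse intersections [1]).** Let $\mathrm{iv}(c)$ be the set of variables of $c$ that occur in another constraint. A class of instances *has sparse intersections* if there is a constant $b$ such that $|\mathrm{sol}(\mathrm{pj}_X(P))|\le |P|^b$ for every instance $P$ in it, every constraint $c$ of $P$, and every $X\subseteq\mathrm{iv}(c)$.

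We call the variables in $\mathcal V(c)\setminus\mathrm{iv}(c)$ *private* to $c$.

### 2.2 Structural Restrictions

The hypergraph $\mathrm{hyp}(P)$ has vertex set $V$ and the scopes as hyperedges. A *tree decomposition* of it is a tree whose nodes carry subsets of $V$, called bags. Every scope must lie in a bag, and the bags containing any one variable must form a subtree.

A *fractional edge cover* of $X$ gives nonnegative weights to the hyperedges so that those containing any $v\in X$ have total weight at least one. The least total weight of such a cover is $\rho^*(X)$. The *fractional hypertree width* is the minimum, over tree decompositions, of the largest value of $\rho^*$ on a bag. We do not need the definition of submodular width.

**Theorem 1 ([4,5,6]).** *For fixed $w$, given a hypergraph of fractional hypertree width at most $w$, one can find in polynomial time a tree decomposition with $\rho^*=O(w^3)$ on every bag. Classic instances of bounded fractional hypertree width are solvable in polynomial time. Classic instances of bounded submodular width are fixed-parameter tractable in the number of variables.*

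The result that we strengthen is the following.

**Theorem 2 (Thorstensen [1]).** *Let $\mathcal P$ be a class with sparse intersections, over a catalogue that allows partial assignment checking. Every $P\in\mathcal P$ reduces in polynomial time to a classic instance that has the same hypergraph and is satisfiable exactly when $P$ is.*

## 3 Properties of Low-Rank Intersections

### 3.1 Comparing Partial Assignments

Partial assignment checking examines one assignment at a time. To discover that an assignment is redundant, we need to relate it to others.

**Definition 3 (Comparator).** A *comparator* for a constraint $c$ assigns a rational number $k_c(\theta,\theta')$ to every two assignments of the same set $X\subseteq\mathcal V(c)$. For each $X$, there must be vectors $\varphi_c(\theta)$ and $\psi_c(\beta)$ in a Euclidean space, indexed by the assignments $\theta$ of $X$ and $\beta$ of $\mathcal V(c)\setminus X$, such that

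- **(C1)** $k_c(\theta,\theta')=\langle\varphi_c(\theta),\varphi_c(\theta')\rangle$;
- **(C2)** $\langle\varphi_c(\theta),\psi_c(\beta)\rangle\ne0$ if and only if $\theta\oplus\beta$ satisfies $c$;
- **(C3)** $\varphi_c(\theta)=0$ if $\theta$ has no satisfying extension.

A catalogue *allows comparison* if its constraints come with comparators that a single algorithm evaluates in polynomial time.

The vectors are never computed, and may have exponential length. By (C2) and (C3), $\theta$ has a satisfying extension exactly when $k_c(\theta,\theta)\neq0$. Hence comparison gives partial assignment checking. The first example gives the converse.

**Example 1 (Diagonal comparator).** Put $k_c(\theta,\theta')=1$ if $\theta=\theta'$ and $\theta$ has a satisfying extension, and $0$ otherwise. Take orthonormal vectors $\varphi_c(\theta)$ for the extendable $\theta$, and zero for the rest. Let $\psi_c(\beta)$ be the sum of the $\varphi_c(\theta)$ for which $\theta\oplus\beta$ satisfies $c$. Then (C1)–(C3) hold.

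**Example 2 (Counting comparator).** Let $k_c(\theta,\theta')$ be the number of $\beta$ such that both $\theta\oplus\beta$ and $\theta'\oplus\beta$ satisfy $c$. Here $\varphi_c(\theta)$ is the $0/1$ vector of the completions of $\theta$, and the $\psi_c(\beta)$ are the unit vectors. This comparator depends only on the constraint relation. For a deterministic automaton or an ordered decision diagram, it is computed by running two copies in parallel. Different constraints may read their variables in different orders.

**Definition 4 (Rank of a set of variables).** Let $P$ be an instance whose constraints have comparators, and let $X\subseteq V$. The *comparison matrix* $K_X$ is indexed by the assignments of $X$, with entries
$$K_X(\theta,\theta')=\prod_{c\,:\,\mathcal V(c)\cap X\neq\emptyset}k_c(\theta|_c,\theta'|_c).$$
We write $\mathrm{rk}(X)$ for its rank. In particular, $\mathrm{rk}(\emptyset)=1$.

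By (C1), $K_X$ is the Gram matrix of the vectors
$$\Phi_X(\theta)=\bigotimes_{c\,:\,\mathcal V(c)\cap X\neq\emptyset}\varphi_c(\theta|_c).$$
So $\mathrm{rk}(X)$ is the dimension of their span. A family of these vectors is linearly independent exactly when the corresponding principal submatrix of $K_X$ is nonsingular.

**Lemma 1.** *We have $\Phi_X(\theta)\neq0$ if and only if $\theta\in\mathrm{sol}(\mathrm{pj}_X(P))$. Consequently $\mathrm{rk}(X)\le|\mathrm{sol}(\mathrm{pj}_X(P))|$, with equality for diagonal comparators.*

*Proof.* A tensor product is nonzero exactly when all its factors are. By (C2) and (C3), this means that every $\theta|_c$ has a satisfying extension. For diagonal comparators, $K_X$ is diagonal, because two different assignments of $X$ differ inside some scope. ∎

**Lemma 2 (Exchange).** *Suppose that $\Phi_X(\theta)$ lies in the span of $\Phi_X(\theta_1),\dots,\Phi_X(\theta_m)$. If $\theta\oplus\beta$ is a solution to $P$, then so is $\theta_i\oplus\beta$ for some $i$.*

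*Proof.* Let $\Psi=\bigotimes_c\psi_c(\beta|_c)$, where $c$ ranges over the constraints that meet $X$. For every assignment $\eta$ of $X$,
$$\langle\Phi_X(\eta),\Psi\rangle=\prod_c\langle\varphi_c(\eta|_c),\psi_c(\beta|_c)\rangle .$$
The constraints that miss $X$ are satisfied by $\beta$. By (C2), the product is therefore nonzero exactly when $\eta\oplus\beta$ is a solution. It is nonzero for $\theta$, so by linearity it is nonzero for some $\theta_i$. ∎

### 3.2 Algorithm for Selecting Partial Solutions

Lemma 2 says that on any one set $X$ we may keep just a basis. We cannot choose bases independently on overlapping sets. For instance, take two vacuous constraints on the same Boolean variable, with counting comparators. The rank is one, but keeping $0$ for one constraint and $1$ for the other destroys all solutions.

We therefore fix a linear order on $V$ and on each domain. Two assignments of the same set are compared at the first variable on which they differ. This order satisfies
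$$\theta'<\theta\quad\Longrightarrow\quad\theta'\oplus\beta<\theta\oplus\beta. \tag{1}$$
The list given to the following algorithm need not respect the order on $V$.

**Algorithm 1: Select$(v_1,\dots,v_n)$.** Write $X_i=\{v_1,\dots,v_i\}$.

1. Set $B_0=\{\bot\}$.
2. For $i=1,\dots,n$:
   - Form the *candidates* by extending each member of $B_{i-1}$ with each value of $v_i$.
   - Start with $B_i=\emptyset$ and scan the candidates in increasing order. Add $\theta$ to $B_i$ if the principal submatrix of $K_{X_i}$ on $B_i\cup\{\theta\}$ is nonsingular.
3. Return $B_n$.

**Lemma 3.** *Let $P$ be over a catalogue that allows comparison, and let $r=\max_{0\le i\le n}\mathrm{rk}(X_i)$. Algorithm 1 returns at most $r$ assignments, in time polynomial in $|P|$ and $r$. If $P$ is satisfiable and $s$ is its least solution, then $s|_{X_n}\in B_n$.*

*Proof.* The vectors of the members of $B_i$ are independent, so $|B_i|\le r$. Round $i$ thus evaluates at most $r|D(v_i)|$ determinants of order at most $r+1$. Each entry is a product of at most $|C|$ rationals computed in polynomial time. This gives the time bound.

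We show by induction that $s|_{X_i}\in B_i$. This is clear for $i=0$. If it holds for $i-1$, then $\theta=s|_{X_i}$ is a candidate in round $i$. Write $s=\theta\oplus\beta$, and suppose that $\theta$ is rejected. Then its vector lies in the span of the vectors of smaller candidates. By Lemma 2, $\theta'\oplus\beta$ is a solution for some $\theta'<\theta$. By (1), this solution is smaller than $s$, a contradiction. ∎

### 3.3 CSP Instances with Low Rank in Key Places

The solution preserved by Lemma 3 does not depend on the list. We can therefore run the algorithm separately for every constraint.

**Definition 5 (Plan; low-rank intersections).** A *plan* for $P$ gives, for each constraint $c$, a list of distinct variables that includes $\mathrm{iv}(c)$. The *rank* of the plan is the largest rank of a prefix of one of its lists.

A class of instances with comparators *has low-rank intersections* if there is a constant $b$ such that $\mathrm{rk}(X)\le|P|^b$ for every instance $P$ in it, every constraint $c$ of $P$, and every $X\subseteq\mathrm{iv}(c)$.

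With low-rank intersections, listing each $\mathrm{iv}(c)$ in any order gives a plan of polynomial rank. We can now prove the main result.

**Theorem 3.** *Let $P$ be an instance over a catalogue that allows comparison, given with a plan of rank $r$. In time polynomial in $|P|$ and $r$, we can construct a classic instance $P'$ such that*

1. *$\mathrm{hyp}(P')=\mathrm{hyp}(P)$, and each table has at most $r$ rows;*
2. *every solution to $P'$ is a solution to $P$;*
3. *if $P$ is satisfiable, its least solution is a solution to $P'$.*

*Proof.* For each constraint $c$, run Algorithm 1 on its list and restrict the returned assignments to $\mathrm{iv}(c)$. Discard those that have no satisfying extension in $c$. Extend each remaining one to the least satisfying assignment of $c$ that contains it. To find this extension, assign the private variables in order, giving each the least value that passes partial assignment checking. The resulting assignments form the table that replaces $c$.

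The time bound and item 1 follow from Lemma 3. Item 2 holds because every row satisfies the constraint it came from.

For item 3, let $s$ be the least solution and fix $c$. By Lemma 3, $s|_{\mathrm{iv}(c)}$ is among the restrictions formed for $c$, and it is not discarded. Its least satisfying extension is $s|_c$. Otherwise we could change $s$ on the private variables of $c$ alone and obtain a smaller solution. Hence $s|_c$ is a row of the table, for every $c$. ∎

The algorithm does not need to know $r$, and its output is correct whatever the rank is.

**Corollary 1.** *Let $\mathcal P$ be a class of instances with hypergraphs in $\mathcal H$, over a catalogue that allows comparison. Suppose that $\mathcal P$ has low-rank intersections, or that its instances come with plans of polynomial rank. If classic instances with hypergraphs in $\mathcal H$ are tractable, or fixed-parameter tractable, then so is $\mathcal P$. In particular, $\mathcal P$ is tractable at bounded fractional hypertree width, and fixed-parameter tractable at bounded submodular width.*

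*Proof.* Apply Theorem 3, solve the classic instance, and use Theorem 1 for the last sentence. ∎

By Example 1 and Lemma 1, Theorem 2 is a special case of Theorem 3. Lemma 1 also shows that no choice of comparators loses a class covered by Theorem 2. As in [1, Section 4], a whole subproblem may serve as one constraint, provided it has a comparator.

The range of hypergraphs in the fixed-parameter statement is best possible. Classic instances have low-rank intersections, and they are W[1]-hard on every recursively enumerable class of unbounded submodular width [19].

### 3.4 Applying Corollary 1

Say that a comparator has *dimension at most $d$* if, for each $X$, its vectors $\varphi_c(\theta)$ span at most $d$ dimensions. The constraints below allow partial assignment checking. We can thus enforce (C3) by setting $\varphi_c(\theta)=0$ for every non-extendable $\theta$, which preserves (C2). We leave this step implicit.

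**(a) Sum constraints.** The constraint is $\sum_v a_v(\theta(v))\in A$. Here $a_v:D(v)\to\mathbb Z^p$ is given in unary, $p$ is fixed, and membership in $A$ is decidable in polynomial time. Let $\varphi_c(\theta)$ be the unit vector indexed by the partial sum of $\theta$. Let $\psi_c(\beta)$ be the indicator vector of the partial sums that $\beta$ completes. The dimension is polynomial. This includes clauses, and extended global cardinality constraints over a fixed domain.

**(b) Unions of boxes.** The relation is a union of $m$ nonempty Cartesian products, the GDNF representation of [3]. Let $\varphi_c(\theta)$ and $\psi_c(\beta)$ be the indicator vectors of the boxes consistent with $\theta$ and with $\beta$. The dimension is at most $m$.

**(c) Negative constraints.** There are $m$ distinct forbidden assignments $f_1,\dots,f_m$. The indicator of the relation is $1-\sum_j[\theta\text{ agrees with }f_j]\,[\beta\text{ agrees with }f_j]$. This is an inner product in dimension $m+1$.

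**(d) Linear disequations.** The constraint is $\sum_v a_v(\theta(v))\ne0$, with integers given in binary. Write $a(\theta)$ for a partial sum, and take $\varphi_c(\theta)=(a(\theta),1)$ and $\psi_c(\beta)=(1,a(\beta))$. The dimension is at most two. This includes the constraint that two bit vectors differ.

**(e) AllDifferent on $m$ variables.** Identify the values with distinct integers. An assignment is satisfying exactly when the matrix with rows $(1,x,\dots,x^{m-1})$, one for each assigned value $x$, is nonsingular. As in [18], take the Laplace expansion along the rows $A_\theta$ belonging to $\theta$. This gives (C2), with $\varphi_c(\theta)$ the vector of maximal minors of $A_\theta$. The dimension is at most $2^m$. By the Cauchy–Binet formula, the inner product of two such vectors is $\det(A_\theta A_{\theta'}^{\mathsf T})$.

These constraints can be combined with tables that see only part of each value. Give each variable a map from its domain onto a set of *labels*. A *labelled table* lists the allowed tuples of labels on its scope, and all labelled tables use the same maps. For example, a value may be a pair consisting of a supplier and a quantity, with tables on the suppliers and sums on the quantities.

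**Corollary 2.** *Fix $t$ and $p$. Consider instances made of labelled tables and constraints of types (a)–(e), with AllDifferent scopes of size $O(\log|P|)$. Suppose that every scope is contained in the scope of a labelled table, and that each labelled table meets at most $t$ constraints of types (a)–(e). These instances have low-rank intersections, so Corollary 1 applies to them.*

*Proof.* For a labelled table, let $\varphi_c(\theta)$ be the unit vector indexed by the labels of $\theta$ if $\theta$ is extendable, and zero otherwise. Let $\psi_c(\beta)$ indicate the tuples of labels that $\beta$ completes to a row. This is a comparator.

Let $X$ lie in the scope of a labelled table with $m$ rows. The factor of $\Phi_X(\theta)$ contributed by all the labelled tables together depends only on the labels of $\theta$. It is nonzero for at most $m$ tuples of labels. There are at most $t$ further factors, each of dimension at most some $d=|P|^{O(1)}$. Hence $\mathrm{rk}(X)\le md^t$ for nonempty $X$. ∎

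The corollary places no limit on how the labelled tables overlap, or on the total number of other constraints.

**Example 3.** Take any satisfiable classic instance with a scope $h$ of size $2n$. Add a bit to the value of every variable, and use the old value as its label. Impose two more constraints on $h$: exactly $n$ bits are one, and the first $n$ bits differ, as a vector, from the last $n$. The hypergraph is unchanged, and Corollary 2 applies.

Every bit vector followed by its complement satisfies both new constraints. The solutions of the whole instance therefore have at least $2^n$ restrictions to $h$, all of whose variables are shared. So intersections are not sparse, even if we count only assignments that extend to full solutions.

Identifying assignments with the same completions in every constraint does not help either. The disequation distinguishes all $2^n$ bit vectors on the first half of $h$.

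The freedom to choose a plan is useful even with diagonal comparators.

**Example 4 (Connected graph partition).** The encoding in [1] has a variable with $n$ values for each of the $n$ vertices of a connected graph, and a bit for each of its $m$ edges. The ends of an edge must be equal unless its bit is one. At most $\beta$ bits may be one, and no value may be used by more than $\alpha\ge1$ vertices.

This encoding does not have sparse intersections. Its projection onto the vertex variables allows all $n!$ injective assignments. The polynomial bound derived in [1] applies to restrictions of full solutions.

It does have a plan of polynomial rank for fixed $\beta$. For every constraint, list the edge bits first. Then list the vertices so that each, except the first, has an earlier neighbour, and fix one such neighbour for it. A vertex copies this neighbour unless the edge between them has bit one. Every prefix therefore has at most $(m+1)^\beta n^{\beta+1}$ partial solutions. Two scopes cover all the variables, so Lemma 1 and Corollary 1 give the intended tractability result.

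### 3.5 Access to the Constraints

It is not enough to bound $\mathrm{rk}(\mathrm{iv}(c))$ alone. Encode 3-colouring of a graph without isolated vertices by binary constraints, and add a vacuous constraint on $V$. The fractional hypertree width is one. With counting comparators, each edge has rank at most $9$, and $\mathrm{rk}(V)\le1$ because every $\Phi_V(\theta)$ is a scalar. The problem is nevertheless NP-hard.

Nor can comparison be replaced by checking together with a promise that the ranks are small.

**Proposition 1.** *Consider instances with $n$ Boolean variables and two constraints, in which every set has rank at most $3$ for the counting comparators. An algorithm that accesses the constraints only through partial assignment checks needs $\Omega(2^n)$ checks to decide satisfiability with success probability $2/3$.*

*Proof.* Both scopes are $V$. The first constraint requires odd parity. The second either requires even parity, or allows the even assignments and one odd assignment $a$. Only the latter instances are satisfiable. The vector $\Phi_X(\theta)$ depends only on the parity of $\theta$ and on whether $\theta=a|_X$, so it takes at most three values.

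Every check with an unassigned variable succeeds. The instance with $a$ thus answers like the unsatisfiable instance, except on the query $a$ itself. If an algorithm makes at most $q$ checks and $a$ is uniformly random, its acceptance probabilities in the two cases differ by at most $q/2^{n-1}$. Hence $q\ge2^{n-1}/3$. ∎

Black-box access does suffice if it *allows weighted counting*. By this we mean that, given a nonnegative integer weight in binary for each variable–value pair, we can compute in polynomial time the sum, over satisfying assignments, of the product of their weights. Deterministic decomposable circuits and spanning tree constraints have this property.

**Proposition 2.** *If the catalogue allows weighted counting, Theorem 3 holds with ranks taken for the counting comparators, by a randomised algorithm. Items 1 and 2 always hold, and item 3 holds with probability at least $2/3$.*

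*Proof.* The vector $\varphi_c(\theta)$ lists the coefficients of the polynomial
$$p_{c,\theta}(\xi)=\sum_{\beta\,:\,\theta\oplus\beta\text{ satisfies }c}\ \prod_{v}\xi_{v,\beta(v)},$$
where $v$ ranges over the variables assigned by $\beta$. We can evaluate this polynomial by fixing $\theta$ with weights $0$ and $1$. In particular, we can check partial assignments.

Consider a round of Algorithm 1 with $q$ candidates. For each $c$, choose $q$ independent points with coordinates uniform in $\{1,\dots,M\}$, where $M$ is the least power of two above $3q|P|^4$. Replace each $\varphi_c(\theta|_c)$ by the vector of values of its polynomial at these points.

Let $p_1,\dots,p_d$ be a basis for the candidates' polynomials in $c$, so that $d\le q$. The determinant of their values at the first $d$ points is a nonzero polynomial in those points, of degree at most $q|V|$. By the Schwartz–Zippel lemma [20], it vanishes with probability at most $q|V|/M\le1/(3|P|^3)$. When it does not vanish, the replacement is injective on the span of the candidates' vectors for $c$.

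Tensor products of injective linear maps are injective. If no determinant vanishes, the algorithm therefore makes the same choices as with exact comparators. There are at most $|C|^2|V|\le|P|^3$ determinants in all, which gives the probability bound. Linear maps never increase rank, so the bounds on time and table size always hold. Item 2 relies only on exact checks. ∎

## 4 Counting Solutions

The reduction of Theorem 3 discards solutions. In this section we recover their number, using the coefficients of the linear dependencies. All comparators here are counting comparators.

Let $\tau$ assign a set $Y$ disjoint from $X$. Each coordinate of $\Phi_{X\cup Y}(\theta\oplus\tau)$ is a fixed coordinate of $\Phi_X(\theta)$, multiplied by a constant independent of $\theta$. Hence
$$\sum_i\lambda_i\Phi_X(\theta_i)=0\quad\Longrightarrow\quad\sum_i\lambda_i\Phi_{X\cup Y}(\theta_i\oplus\tau)=0. \tag{2}$$

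**Definition 6 (Standard assignment).** An assignment $\theta$ of $X$ is *standard* if $\Phi_X(\theta)$ is not in the span of the vectors of the smaller assignments of $X$. We write $B(X)$ for the set of standard assignments.

The vectors of the standard assignments form a basis, so $|B(X)|=\mathrm{rk}(X)$. The next lemma is a linear form of Shearer's inequality. Passing from dimensions to cardinalities through an order follows an idea used by Gromov [15].

**Lemma 4.** *Every restriction of a standard assignment is standard, and Algorithm 1 on a list of $X$ returns $B(X)$. If all subsets of each $\mathrm{iv}(c)$ have rank at most $r$, then $\mathrm{rk}(X)\le r^{\rho^*(X)}$ for every $X\subseteq\bigcup_c\mathrm{iv}(c)$.*

*Proof.* Suppose that the vector of a restriction of $\theta$ is a combination of vectors of smaller assignments. By (1) and (2), the same holds for $\theta$. This proves the first claim.

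By induction, all standard assignments are candidates in each round of Algorithm 1. They are accepted by definition. Any other candidate lies in the span of smaller standard assignments, and is rejected.

Shearer's lemma [16], in the fractional form used in [4], states the following. For a nonempty set $A$ of assignments of $X$ and a fractional edge cover $\gamma$ of $X$,
$$|A|\le\prod_h\big|\{\theta|_{X\cap h}:\theta\in A\}\big|^{\gamma(h)}.$$
If $B(X)$ is empty there is nothing to prove. Otherwise take $A=B(X)$. Its restrictions to each $X\cap h$ are standard, so there are at most $r$ of them. ∎

**Lemma 5.** *Suppose that counting comparators are computable in polynomial time, and that every subset of $Y$ has rank at most $r$. In time polynomial in $|P|$ and $r$, we can find rationals $q_Y(\tau)$ such that*
$$\sum_{\tau\text{ an assignment of }Y}\Phi_Y(\tau)=\sum_{\tau\in B(Y)}q_Y(\tau)\,\Phi_Y(\tau).$$

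*Proof.* Start with $q_\emptyset(\bot)=1$ and add one variable at a time. Let $Z'=Z\cup\{v\}$. By (2), the sum of all vectors for $Z'$ equals
$$\sum_{\tau\in B(Z)}\ \sum_{a\in D(v)}q_Z(\tau)\,\Phi_{Z'}(\tau\oplus(v\mapsto a)).$$
From this expression we compute its inner products with the basis vectors for $Z'$. They form the right-hand side of a nonsingular linear system for $q_{Z'}$, whose matrix is $K_{Z'}$ restricted to $B(Z')$. Each of these inner products is a column sum of $K_{Z'}$, and hence an integer with polynomially many bits. So the sizes of the numbers do not accumulate from one step to the next. ∎

**Theorem 4.** *Let $\mathcal P$ be a class of bounded fractional hypertree width, over a catalogue whose counting comparators are computable in polynomial time. If $\mathcal P$ has low-rank intersections for these comparators, then $|\mathrm{sol}(P)|$ can be computed in polynomial time for $P\in\mathcal P$.*

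*Proof.* For an assignment $\theta$ of $\mathrm{iv}(c)$, let $w_c(\theta)=k_c(\theta,\theta)$ be its number of satisfying extensions in $c$. We must sum $\prod_cw_c$ over the assignments of $I=\bigcup_c\mathrm{iv}(c)$.

Compute a tree decomposition by Theorem 1, restrict its bags to $I$, and root it. By Lemma 4, every subset $X$ of a bag has polynomial rank, and $B(X)$ is computable in polynomial time.

For a node $t$, let $S_t$ be the intersection of its bag with its parent's bag, with $S_t=\emptyset$ at the root. Let $Y_t$ be the rest of its bag. Let $L_t$ be the union of the sets $Y_{t'}$ in the subtree rooted at $t$, and let $C_t$ be the set of constraints meeting $L_t$. These constraints have all their shared variables in $S_t\cup L_t$. For an assignment $\sigma$ of $S_t$, put
$$m_t(\sigma)=\sum_{\alpha\text{ an assignment of }L_t}\ \prod_{c\in C_t}w_c\big((\sigma\oplus\alpha)|_c\big).$$
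We compute $m_t$ on $B(S_t)$, working up from the leaves.

*The stored values determine $m_t(\sigma)$ whenever $\Phi_{S_t}(\sigma)\neq0$.* Write $\Phi_{S_t}=u\otimes u'$, where $u$ collects the factors from constraints in $C_t$. Each factor $w_c$ is a sum of coordinates of the corresponding $\varphi_c$, or does not depend on $\sigma$. Hence $m_t(\sigma)$ is a linear function of $u(\sigma)$.

Expand $\Phi_{S_t}(\sigma)$ in the standard basis, and take the inner product of the second tensor factor with $u'(\sigma)\ne0$. This shows that $u(\sigma)$ is a combination of the $u(\eta)$ with $\eta\in B(S_t)$. The comparators give the inner products between these vectors, so we can find suitable coefficients by solving a linear system. The same coefficients express $m_t(\sigma)$ in terms of the stored values.

*Computing the stored values.* Fix $\sigma\in B(S_t)$. For an assignment $\tau$ of $Y_t$, let $g(\tau)$ be the part of the sum $m_t(\sigma)$ in which $\alpha$ extends $\tau$. Every constraint meeting $Y_t$ belongs to $C_t$, so $g(\tau)$ is a linear function of $\Phi_{Y_t}(\tau)$. By Lemma 5,
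$$m_t(\sigma)=\sum_{\tau\in B(Y_t)}q_{Y_t}(\tau)\,g(\tau).$$

It remains to evaluate $g(\tau)$. The sets $C_{t'}$ of the children $t'$ of $t$ are pairwise disjoint, and the other constraints of $C_t$ have their shared variables in the bag of $t$. Thus $g(\tau)$ is the product of the weights of these other constraints and the values $m_{t'}(\sigma')$, where $\sigma'=(\sigma\oplus\tau)|_{S_{t'}}$.

If every $\Phi_{S_{t'}}(\sigma')$ is nonzero, these values are available by the first part of the proof. Otherwise some $\sigma'|_c$ has no satisfying extension. This constraint $c$ meets $Y_t$, since $\Phi_{S_t}(\sigma)\ne0$. Hence $c\in C_t$ and $g(\tau)=0$.

All stored values are integers bounded by $\prod_v|D(v)|$, so the computation takes polynomial time. The answer is $m_{\mathrm{root}}(\bot)$, multiplied by $w_c(\bot)$ for each constraint without shared variables. ∎

The theorem applies, for example, to the instances of Corollary 2 that have bounded fractional hypertree width and use only labelled tables and sum constraints. Common completions can be counted directly for the former, and by dynamic programming for the latter. The completions depend only on labels and partial sums, so the same rank bound holds.

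## 5 Weighted CSP

A *weighted constraint* gives each assignment of its scope a cost in $\mathbb Q\cup\{\infty\}$, and is satisfied when the cost is finite. The cost of a solution is the sum of the costs in all constraints, and we seek a solution of minimum cost.

A catalogue *allows weighted checking* if the minimum cost of an extension of a partial assignment is computable in polynomial time. This is the operation used in [1, Section 5] to extend Theorem 2 to costs.

**Definition 7 (Weighted comparator).** A *weighted comparator* consists of $k_c$ and a rational *offset* $o_c(\theta)$ for each partial assignment. We require (C1) and (C3). In place of (C2), each $\beta$ must have vectors $\psi_{c,q}(\beta)$, indexed by finitely many $q\in\mathbb Q$, such that
$$\mathrm{cost}(c,\theta\oplus\beta)=o_c(\theta)+\min\{q:\langle\varphi_c(\theta),\psi_{c,q}(\beta)\rangle\ne0\},$$
where $\min\emptyset=\infty$. Ranks and plans are defined from the $k_c$ as before.

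The diagonal comparator is a weighted comparator with offset zero. For $\psi_{c,q}(\beta)$, take the sum of the $\varphi_c(\theta)$ for which $\theta\oplus\beta$ has cost $q$.

**Example 5 (Soft sums).** Let the cost be $f\big(\sum_va_v(\theta(v))\big)+\sum_vd_v(\theta(v))$. Here the $a_v$ are as in (a), $f$ is computable in polynomial time, and the $d_v$ take rational values given in binary. Use the vectors $\varphi_c$ of (a), and let the offset be the partial sum of the $d_v$. The rest of the cost depends on $\theta$ only through its partial sum of the $a_v$. So we let $\psi_{c,q}(\beta)$ indicate the partial sums for which that rest equals $q$. Weighted checking is done by dynamic programming. The dimension is polynomial even when every assignment has finite cost.

**Theorem 5.** *Let $P$ be a weighted instance over a catalogue that allows weighted checking and has weighted comparators computable in polynomial time. Given a plan of rank $r$, we can construct, in time polynomial in $|P|$ and $r$, a weighted classic instance $P'$ with the same hypergraph and at most $r$ rows per table. Every solution to $P'$ is a solution to $P$ with the same cost. If $P$ is satisfiable, some optimal solution to $P$ is a solution to $P'$.*

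*Proof.* For an assignment $\theta$ of $X$, let $o(\theta)=\sum_co_c(\theta|_c)$, summed over the constraints meeting $X$. Run Algorithm 1, but scan the candidates by increasing $o$, breaking ties lexicographically.

Let $s$ be the lexicographically least optimal solution. We claim that its restrictions are never rejected. Write $s=\theta\oplus\beta$, where $\theta$ assigns the current prefix $X$. For an assignment $\eta$ of $X$, form the finite formal sum
$$F_\eta(z)=\prod_{c\,:\,\mathcal V(c)\cap X\ne\emptyset}\ \sum_q\langle\varphi_c(\eta|_c),\psi_{c,q}(\beta|_c)\rangle\,z^q .$$
Let $\nu(\eta)$ be its least exponent with a nonzero coefficient, or $\infty$ if there is none. Least exponents add under multiplication, so
$$\mathrm{cost}(P,\eta\oplus\beta)=o(\eta)+\nu(\eta)+\kappa, \tag{3}$$
where $\kappa$ is the finite cost of $\beta$ in the constraints that miss $X$.

Every coefficient of $F_\eta$ is a linear function of $\Phi_X(\eta)$. If $\theta$ is rejected, then $F_\theta$ is a linear combination of the $F_\eta$ of earlier candidates. One of these has a nonzero coefficient at $z^{\nu(\theta)}$, and so has $\nu(\eta)\le\nu(\theta)$.

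If $o(\eta)<o(\theta)$, then (3) gives a solution cheaper than $s$. Otherwise $o(\eta)=o(\theta)$ and $\eta<\theta$. Then (3) and (1) give a smaller solution that costs no more than $s$. Both cases contradict the choice of $s$, which proves the claim.

Build the tables as in Theorem 3, now extending each row to the least of its cheapest extensions. Weighted checking finds this extension one variable at a time. Give each row its original cost. For every $c$, the assignment $s|_c$ is the chosen extension of $s|_{\mathrm{iv}(c)}$, since otherwise changing the private variables of $c$ would improve $s$. Hence $s$ solves $P'$. The other statements follow as in Theorem 3. ∎

**Corollary 3.** *Under the assumptions of Theorem 5 on the catalogue, weighted instances with low-rank intersections are tractable on every class of hypergraphs on which weighted classic instances are tractable.*

This includes bounded generalized hypertree width [17]. With diagonal comparators, we recover the reduction for weighted constraints with sparse intersections in [1].

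## 6 Summary

We have shown that structural tractability passes from tables to global constraints when the constraints can compare partial assignments and the resulting matrices have polynomial rank along a given plan. Sparse intersections are the case of diagonal matrices. The reduction preserves the hypergraph and extends to costs under weighted checking and comparison. With computable counting comparators and low-rank intersections, solutions can also be counted at bounded fractional hypertree width.

We have not addressed how to find a good plan when low rank holds only along some unknown lists. Our counting algorithm also uses a tree decomposition. We do not know whether counting, like decision and optimisation, has a reduction to tables that preserves every hypergraph.
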